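# Sharp convergence rates for enclosures in global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Stein proved that the box enclosures of multiobjective branch-and-bound methods converge to the boundary of the upper image set, restricted to a container box. For $m$ objectives they bound the Hausdorff error by $3\sqrt m\,w$, provided that the width $w$ of the enclosure is at most one third of a margin $\delta$ of the container. We show that for all $w<\delta$ the error lies between $w/2$ and $\sqrt m\,w$, and that both constants and the threshold are optimal. This follows from a result for arbitrary norms and closed convex pointed solid ordering cones, which determines the best upper constant for $w<\delta$ as a function of the ratio $\rho$ between the extent of the container and its margin. This function is bounded if and only if the cone is polyhedral, and we give a formula for its supremum. For a nonpolyhedral semialgebraic cone it grows like $\rho^\beta$, and the exponents which occur are exactly the rational numbers in $[1/2,1]$.

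**KEYWORDS**
Enclosure, nondominated set, width, Hausdorff distance, ordering cone, error bound

## 1. Introduction

We consider multiobjective optimization problems

$$\min f(x)\quad\text{s.t.}\quad x\in M \tag{MOP}$$

with a continuous function $f:\mathbb R^n\to\mathbb R^m$, $m\ge2$, and a nonempty compact set $M$. Convexity is not required and $M$ may involve integrality constraints, since only the compactness of $Y:=f(M)$ will be used. The image space is ordered by a closed convex pointed cone $K$ with nonempty interior. We write $a\le b$ for $b-a\in K$ and $a<b$ for $b-a\in\operatorname{int}(K)$, and we put $[a,b]:=\{y\mid a\le y\le b\}$. The nondominated set $Y_N$, which consists of the minimal elements of $Y$, lies in the boundary $B$ of the upper image set $P:=Y+K$.

For $K=\mathbb R^m_+$, the branch-and-bound framework of Eichfelder, Kirst, Meng and Stein [6] covers $Y_N$ by a finite union $E$ of boxes inside a container $Z=[\underline z,\overline z]$. It stops when the width $w$ of $E$ is small. Eichfelder and Stein [7, Th. 3.4, Th. 5.1] identified $B\cap Z$ as the limit of these enclosures. For the Euclidean Hausdorff distance $d_H$ they proved

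$$d_H(E,B\cap Z)\le 3\sqrt m\,w\qquad\text{if } w\le\delta/3, \tag{1}$$

where $\delta$ is a margin separating $\overline z$ from the image set and from the lower bounds. They also raised the problem of extending enclosures to other orderings, for instance to polyhedral cones.

Since then, Eichfelder and Ulus [8] have defined local upper bounds, enclosures and widths for general cones. Eichfelder and Hoff [4,5] give calculus rules for the width, and Warnow [16] compares it with other quality measures of gap and volume type. We are not aware of an earlier improvement of (1), or of a bound on $d_H(E,B\cap Z)$ for general cones.

The present article determines how well the width controls this distance, for every cone $K$ as above and every norm. Under the assumptions of Section 2 and for $w<\delta$, we prove in Section 3.1 that

$$\tfrac r2\,w\le d_H(E,B\cap Z)\le\kappa(\rho)\,w .$$

Here $r>0$ depends on neither the problem nor the container, and $\rho$ compares the extent of the container above $Y$ with $\delta$. For $\rho>1$ the constant $\kappa(\rho)$ is optimal for each individual problem, as the container and the enclosure vary. Section 3.2 computes $\sup_\rho\kappa(\rho)$ and shows that it is finite exactly for polyhedral cones. Section 3.3 derives the optimal form of (1),

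$$\tfrac12\,w\le d_H(E,B\cap Z)\le\sqrt m\,w\qquad\text{if } w<\delta .$$

Section 4 classifies the growth of $\kappa$ for semialgebraic cones, and Section 5 contains final remarks.

The idea of following a line segment until it crosses $B$ is taken from [7]. We replace the coordinatewise treatment of the container's boundary used there by a perturbation problem for order intervals. This links the subject to error bounds for linear and conic systems [9,11,13,14] and to the characterization of polyhedra by Walkup and Wets [15]. We point out these relations where they arise.

## 2. Preliminaries

We fix a direction $e\in\operatorname{int}(K)$ and a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. One possible choice is the order unit norm $\|y\|_e:=\min\{t\ge0\mid -te\le y\le te\}$. The dual cone of $K$ is $K^*$, and $u^j$ is the $j$-th unit vector. For nonempty compact sets we put $\operatorname{ex}(A,C):=\max_{a\in A}\operatorname{dist}(a,C)$, which equals $d_H(A,C)$ if $C\subseteq A$. Recall that order intervals are compact and convex, and that $P$ is closed.

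For an order interval $Z=[\underline z,\overline z]$ and compact sets $LB,UB\subseteq\mathbb R^m$, the enclosure and its width are

$$E:=(LB+K)\cap(UB-K)\cap Z,\qquad w:=\max\{t\ge0\mid \exists\,y:\ y,\ y+te\in E\},$$

cf. [6,8]. The set $E$ is order convex, that is, $a,b\in E$ implies $[a,b]\subseteq E$. If $LB,UB\subseteq Z$, the intersection with $Z$ is redundant. We allow $UB\not\subseteq Z$ because, for general cones, finite local upper bound sets inside $Z$ need not exist [8].

**Assumption 1.** *We have $Y\subseteq\operatorname{int}(Z)$, $LB\subseteq Z$, $Y\subseteq LB+K$ and $\operatorname{int}(Z)\setminus P\subseteq UB-K$.*

**Assumption 2.** *The numbers $\delta>0$ and $\rho\ge1$ satisfy $y\le\overline z-\delta e$ for all $y\in Y\cup LB$, and $\overline z-\rho\delta e\le y$ for all $y\in Y$.*

Since $Y$ is bounded, the second part of Assumption 2 holds for every sufficiently large $\rho$.

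In [7] the cone is $K=\mathbb R^m_+$, $e$ is the all ones vector, and the norm is Euclidean. We speak of the *standard setting* if, in addition, the following conditions from that paper hold.

- The set $M$ lies in a box $X$ with $f(X)\subseteq\operatorname{int}(Z)$. With $\omega_j:=\max_{x\in X}f_j(x)$ and some $\widetilde\omega$ satisfying $\omega\le\widetilde\omega<\overline z$, the margin is $\delta:=\min_j(\overline z_j-\widetilde\omega_j)$.
- For a finite set $\mathcal F\subseteq Y$ of pairwise incomparable points, $UB$ is the local upper bound set $\operatorname{lub}(\mathcal F)$ from [10]. This is the finite set of pairwise incomparable points of $Z$ with
$$\operatorname{int}(Z)\setminus(\mathcal F+K)=\operatorname{int}(Z)\cap(\operatorname{lub}(\mathcal F)-\operatorname{int}(K)). \tag{2}$$
- The set $LB\subseteq[\underline z,\omega]$ is finite, and $Y_N\cup\mathcal F\subseteq E$.

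Compactness of $Y$ gives $Y\subseteq Y_N+K$. Hence the standard setting satisfies Assumptions 1 and 2, with the stated $\delta$ and some $\rho$.

For every cone, finite bounding sets of arbitrarily small width exist.

**Lemma 2.1.** *Let $Y\subseteq\operatorname{int}(Z)$ and $q\in Y$. For all sufficiently small $t>0$ and all $\eta>0$ there are finite sets $\mathcal F$ and $UB$ with $q\in\mathcal F\subseteq Y$ such that $LB:=\mathcal F-te$ and $UB$ satisfy Assumption 1 and $w\le t+\eta$.*

**Proof.** Let $t$ be so small that $Y-te\subseteq Z$. Finitely many of the open sets $y-te+\operatorname{int}(K)$, $y\in Y$, cover $Y$. Let $\mathcal F$ consist of the corresponding points $y$ and of $q$.

The compact set $C:=Z\setminus(\mathcal F+\operatorname{int}(K))$ contains $Z\setminus P$. It is covered by finitely many of the sets $c+\eta e-\operatorname{int}(K)$, $c\in C$. Let $UB$ consist of the corresponding points $c+\eta e$. Then Assumption 1 holds. If $y,y+se\in E$, there are $q'\in\mathcal F$ and $c\in C$ with $q'+(s-t)e\le c+\eta e$. Since $q'<c$ is impossible, we get $s\le t+\eta$. □

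## 3. Approximation properties

### 3.1. The optimal error constant

The error of an enclosure will be governed by the growth of an order interval when its lower corner is lowered. For $z\in\operatorname{int}(K)$, $t>0$ and $\rho\ge1$ define

$$h(z,t):=\operatorname{ex}\big([-te,z],[0,z]\big),\qquad \kappa(\rho):=\sup\Big\{\frac{h(z,t)}t\ \Big|\ z\in[e,\rho e],\ t>0\Big\}.$$

The function $\kappa$ is nondecreasing and depends only on $K$, $e$ and the norm. Positive homogeneity of $h$ yields

$$h(z,t)\le\kappa(\rho)\,t\qquad\text{for all } \delta,t>0,\ z\in[\delta e,\rho\delta e]. \tag{3}$$

The support function $\sigma_\phi(z,t):=\max\{\langle\phi,y\rangle\mid y\in[-te,z]\}$ is concave and positively homogeneous in $(z,t)\in K\times\mathbb R_+$. Since the two intervals in the definition of $h$ are convex and compact, we have

$$h(z,t)=\max_{\|\phi\|_*\le1}\big(\sigma_\phi(z,t)-\sigma_\phi(z,0)\big). \tag{4}$$

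**Lemma 3.1.** *With $R:=\max\{\|y\|\mid y\in[-e,e]\}$, every $\rho\ge1$ satisfies*

$$0<\operatorname{dist}(0,e+K)\le\kappa(\rho)\le R\,\frac{1+\rho}2 .$$

**Proof.** The lower estimates follow from $-e\notin K$ and $h(z,t)\ge\operatorname{dist}(-te,K)=t\operatorname{dist}(0,e+K)$.

For the upper estimate we contract towards an interior point, as in Robinson's error bound [14]. Each $y\in[-te,z]$ has the form $y=\frac12(z-te+v)$ with $-(z+te)\le v\le z+te$. For $z\in[e,\rho e]$ we have $z+te\le(1+t)z$, so that $v':=v/(1+t)$ lies in $[-z,z]$. Hence $y':=\frac12(z+v')$ lies in $[0,z]$, and

$$\|y'-y\|_e=\tfrac t2\|e-v'\|_e\le\tfrac t2(1+\rho).$$

The inequality $\|\cdot\|\le R\|\cdot\|_e$ completes the proof. □

The next lemma extends [7, Lemma 3.2] to general cones.

**Lemma 3.2.** *Assumption 1 implies $Z\setminus P\subseteq UB-K$ and $B\cap Z\subseteq E$.*

**Proof.** The sets $P$ and $UB-K$ are closed, and $Z$ is the closure of its interior. This gives the first inclusion.

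Let $y\in B\cap Z$. Then $y\in P\subseteq LB+K$ and $\underline z<y\le\overline z$. For small $t>0$ the point $y-te$ lies in $Z$. It does not lie in $P$, because otherwise $y$ would be an interior point of $P$. Thus $y-te\in UB-K$, and $t\searrow0$ yields $y\in E$. □

Let $r:=\operatorname{dist}(e,\operatorname{bd}(K))$ be the radius of the largest ball around $e$ contained in $K$.

**Theorem 3.3.**

*a) Under Assumptions 1 and 2, every enclosure with $w<\delta$ satisfies*

$$\frac r2\,w\le d_H(E,B\cap Z)\le\kappa(\rho)\,w .$$

*b) Let any problem MOP, any $\rho>1$ and any $c\in(0,\kappa(\rho))$ be given. Then there are a container $Z$ and a margin $\delta$ such that, for each $\varepsilon\in(0,\delta)$, some finite sets $LB$ and $UB$ satisfy Assumptions 1 and 2, $0<w<\varepsilon$ and $d_H(E,B\cap Z)>c\,w$.*

**Proof.** By Lemma 3.2 we have $d_H(E,B\cap Z)=\operatorname{ex}(E,B\cap Z)$. Steps 1–3 prove part a), and Step 4 proves part b).

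*Step 1: Each $y\in E\cap P$ satisfies $\operatorname{dist}(y,B\cap Z)\le\kappa(\rho)w$.*

Let $v$ be a point of minimal norm in $e+K$. All points $y-tv\in P$ with $t\ge0$ lie in the compact set $[\underline z,y]\subseteq Z$. Hence there is a largest such $t$, and $b:=y-tv$ belongs to $B\cap Z\subseteq E$. From $b\le b+te\le y$ and order convexity we obtain $b+te\in E$, and therefore $t\le w$. Lemma 3.1 now gives $\|y-b\|\le w\|v\|\le\kappa(\rho)w$.

*Step 2: Each $y\in E\setminus P$ satisfies $\operatorname{dist}(y,B\cap Z)\le\kappa(\rho)w$.*

Choose $\ell\in LB$ with $\ell\le y$, and note that $\ell\in E$. We claim that

$$\ell+we\in P. \tag{5}$$

Otherwise, as $P$ is closed and $w<\delta$, some $t\in(w,\delta)$ satisfies $\ell+te\notin P$. By Assumption 2 this point lies in $Z$. By Lemma 3.2 it then lies in $UB-K$, and hence in $E$. This contradicts $t>w$.

By (5) some $q\in Y$ satisfies $q-we\le\ell\le y\le\overline z$, and $y\notin P$ forces $w>0$. Assumption 2 gives $\overline z-q\in[\delta e,\rho\delta e]$. After a translation by $q$, inequality (3) therefore provides a point

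$$y'\in[q,\overline z]\subseteq P\cap Z\qquad\text{with}\qquad\|y-y'\|\le\kappa(\rho)w .$$

The segment from $y\notin P$ to $y'\in P$ lies in $Z$ and meets $B$. This proves the assertion of Step 2.

*Step 3: The lower estimate.*

Choose $y$ with $y,y+we\in E$ and put $a:=y+\frac w2e$. The open ball of radius $rw/2$ around $y+we$ lies in $a+\operatorname{int}(K)$, and the one around $y$ lies in $a-\operatorname{int}(K)$. If $a\in P$, the first ball lies in $\operatorname{int}(P)$. If $a\notin P$, the second ball is disjoint from $P$. In either case a point of $E$ has distance at least $rw/2$ from $B$.

*Step 4: Optimality.*

Choose $c'\in(c,\kappa(\rho))$. By (4) there are $t_0>0$ and $\phi$ with $\|\phi\|_*\le1$ such that

$$\sigma_\phi(z,t_0)-\sigma_\phi(z,0)>c't_0$$

for some $z\in[e,\rho e]$. Both terms on the left are finite and concave in $z$, and hence continuous on $\operatorname{int}(K)$. As $\rho>1$, the inequality holds on a nonempty open set $V\subseteq[e,\rho e]$.

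Fix $z\in V$ and choose $\delta>0$ so large that $z-Y/\delta\subseteq V$. Put $\overline z:=\delta z$, and choose $\underline z$ with $Y\subseteq\underline z+\operatorname{int}(K)$. Then $\overline z-Y\subseteq\delta V\subseteq[\delta e,\rho\delta e]$ and $Y\subseteq\operatorname{int}(Z)$. Homogeneity of $\sigma_\phi$ and its concavity in $t$ give

$$\sigma_\phi(\overline z-q,t)-\sigma_\phi(\overline z-q,0)>c't\qquad\text{for all }q\in Y,\ 0<t\le\delta t_0. \tag{6}$$

Let $y^\star$ maximize $\langle\phi,\cdot\rangle$ on $P\cap Z$, and choose $q\in Y$ with $q\le y^\star$. Then $y^\star$ is also a maximizer on the subset $[q,\overline z]$ of $P\cap Z$. For small $t>0$ apply Lemma 2.1 with this $q$ and $\eta:=(c'/c-1)t$. The resulting finite sets satisfy Assumptions 1 and 2 and $cw\le c't$. In particular, $w<\varepsilon$ for small $t$.

By (6) some $y\in[q-te,\overline z]\subseteq Z$ satisfies $\langle\phi,y\rangle>\langle\phi,y^\star\rangle+c't$. Hence $\operatorname{dist}(y,P\cap Z)>c't$. In particular $y\in Z\setminus P$, so that Lemma 3.2 and $q-te\in LB$ yield $y\in E$. We conclude that $d_H(E,B\cap Z)>c't\ge cw$. Part a) then shows $w>0$. □

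By Step 1 and (5), under the hypotheses of part a) every point of $E$ lies within distance $\|e\|w$ of the unrestricted boundary $B$. Any larger error is thus caused by the requirement that the approximating point lie in $Z$.

### 3.2. Constants which do not depend on the container

The constant in (1) is the same for all containers. By Theorem 3.3, the smallest constant with this property is

$$\kappa_\infty:=\sup_{\rho\ge1}\kappa(\rho)=\sup\{h(z,t)/t\mid z\in\operatorname{int}(K),\ t>0\}\in(0,+\infty].$$

To compute it we use the problems

$$\min_\psi\ \langle\psi,z\rangle\quad\text{s.t.}\quad\psi\in K^*,\ \ \psi+\phi\in K^*. \tag{$D(\phi,z)$}$$

**Lemma 3.4.** *Let $z\in\operatorname{int}(K)$, $\phi\in\mathbb R^m$ and $t>0$. Then $D(\phi,z)$ and $D(\phi,z+te)$ are solvable, and any respective solutions $\psi^0$ and $\psi^t$ satisfy*

$$t\langle\psi^t,e\rangle\le\sigma_\phi(z,t)-\sigma_\phi(z,0)\le t\langle\psi^0,e\rangle. \tag{7}$$

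*Moreover, some $y\in[0,z]$ satisfies $\langle\psi^0,y\rangle=\langle\psi^0+\phi,z-y\rangle=0$.*

**Proof.** The conic duality theorem [1] states that a strictly feasible conic program with finite value has a solvable dual with the same value. For $s\ge0$ it applies to the program defining $\sigma_\phi(z,s)$, since the midpoint of $[-se,z]$ is strictly feasible. The dual minimizes $\langle\chi,z\rangle+s\langle\psi,e\rangle$ over $\psi,\chi\in K^*$ with $\chi-\psi=\phi$. Hence

$$\sigma_\phi(z,s)=\langle\phi,z\rangle+\min\{\langle\psi,z+se\rangle\mid\psi,\ \psi+\phi\in K^*\}.$$

Inserting $\psi^t$ into the minimum for $s=0$, and $\psi^0$ into the minimum for $s=t$, gives (7). If $y$ attains $\sigma_\phi(z,0)$, the nonnegative numbers $\langle\psi^0,y\rangle$ and $\langle\psi^0+\phi,z-y\rangle$ add up to the duality gap, which is zero. □

We call $\psi,\chi\in K^*$ *disjoint* if $\xi=0$ is the only element of $K^*$ with $\psi-\xi\in K^*$ and $\chi-\xi\in K^*$. This property is preserved when both vectors are multiplied by the same positive number. The set $Q:=\{\psi\in K^*\mid\langle\psi,e\rangle=1\}$ is a compact base of $K^*$.

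**Theorem 3.5.** *We have*

$$\kappa_\infty=\sup\{\langle\psi,e\rangle\mid\psi,\chi\in K^*\text{ disjoint},\ \|\psi-\chi\|_*\le1\}. \tag{8}$$

*This value is finite if and only if $K$ is polyhedral. In that case*

$$\frac1{\kappa_\infty}=\min_{F,G}\ \min\{\|\psi-\chi\|_*\mid\psi\in F\cap Q,\ \chi\in G\}, \tag{9}$$

*where $F$ and $G$ range over the nonempty faces of $K^*$ with $F\ne\{0\}$ and $F\cap G=\{0\}$.*

**Proof.** Denote the right-hand side of (8) by $\lambda$.

*Step 1: $\kappa_\infty\le\lambda$.*

Let $z\in\operatorname{int}(K)$ and $\|\phi\|_*\le1$, and let $\psi^0$ solve $D(\phi,z)$. Then $\psi^0$ and $\psi^0+\phi$ are disjoint. Otherwise $\psi^0-\xi$ would be feasible for some $\xi\in K^*\setminus\{0\}$, and $\langle\xi,z\rangle>0$ would contradict optimality. Thus $\langle\psi^0,e\rangle\le\lambda$, and (4) and (7) give $h(z,t)\le\lambda t$.

*Step 2: $\lambda\le\kappa_\infty$.*

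We may assume $\kappa_\infty<\infty$. Let $\psi,\chi$ be disjoint, let $\phi:=\chi-\psi$ satisfy $\|\phi\|_*\le1$, and consider the compact convex set

$$C:=\{\psi'\in K^*\mid\psi'+\phi\in K^*,\ \langle\psi',e\rangle\le\kappa_\infty\}.$$

Each $a\in\operatorname{int}(K)$ can be written as $z+te$ with $z\in\operatorname{int}(K)$ and $t>0$. By (4) and the first inequality in (7), the solutions of $D(\phi,a)$ lie in $C$. Since $\psi$ is feasible for $D(\phi,a)$, it follows that

$$\min_{\psi'\in C}\langle\psi',a\rangle\le\langle\psi,a\rangle. \tag{10}$$

By continuity, (10) holds for all $a\in K$.

Suppose that $\psi$ lies outside the closed convex set $C+K^*$. Then some $a$ satisfies $\langle\psi,a\rangle<\inf_{C+K^*}\langle\cdot,a\rangle$. This forces $a\in K^{**}=K$ and contradicts (10). Hence $\psi=\psi'+\xi$ with $\psi'\in C$ and $\xi\in K^*$. Both $\psi-\xi=\psi'$ and $\chi-\xi=\psi'+\phi$ lie in $K^*$, so that $\xi=0$. We obtain $\psi\in C$, and thus $\langle\psi,e\rangle\le\kappa_\infty$.

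*Step 3: Nonpolyhedral cones.*

If $K$ is not polyhedral, neither is $K^*$. Then the compact set $Q$ has infinitely many extreme points, and so it has distinct extreme points $\psi,\chi$ at arbitrarily small distance. These span different extreme rays of $K^*$. Any $\xi$ as in the definition of disjointness lies on both rays and therefore vanishes. Rescaling the pair gives $\lambda\ge1/\|\psi-\chi\|_*$, and hence $\lambda=+\infty$.

*Step 4: Polyhedral cones.*

If $\psi\in F$ and $\chi\in G$ for faces with $F\cap G=\{0\}$, any $\xi$ as in the definition of disjointness lies in both faces. Hence $\psi,\chi$ are disjoint. Conversely, let $\psi,\chi$ be disjoint, and let $F,G$ be the faces containing them in their relative interiors. For $\xi\in F\cap G$ and small $s>0$ we have $\psi-s\xi\in F$ and $\chi-s\xi\in G$, so that $\xi=0$.

Normalizing $\langle\psi,e\rangle=1$ now turns (8) into (9). There are finitely many pairs of faces. Each inner minimum in (9) is attained and positive, because $F\cap Q$ is compact and does not meet the closed set $G$. □

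Finiteness of $\kappa_\infty$ for polyhedral cones also follows from Hoffman's error bound [9]. Formula (9) is akin to the facial distance of Peña and Rodríguez [12] and to the descriptions of Hoffman constants in [13]. Walkup and Wets [15] characterize polyhedra by the Lipschitz behavior of their families of parallel sections. In Theorem 3.5 the single family of order intervals already detects polyhedrality.

Even for polyhedral cones, $\kappa_\infty$ can be much larger than $\|e\|$. Let $K^*\subseteq\mathbb R^3$ be generated by the $N\ge3$ vectors $(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N,1)$, let $e=(0,0,1)$, and use the Euclidean norm. Two neighboring generators in (9) show that $\kappa_\infty\ge N/(2\pi)$.

### 3.3. The natural ordering

We now return to the setting of (1). The following result covers continuous as well as mixed-integer problems.

**Theorem 3.6.** *In the standard setting the following assertions hold.*

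*a) If $w<\delta$, then $\frac12w\le d_H(E,B\cap Z)\le\sqrt m\,w$.*

*b) For every problem, every container and every sufficiently small $t>0$, some enclosure satisfies $w=t$ and $d_H(E,B\cap Z)=\sqrt m\,t$.*

*c) For every $m\ge2$, the lower estimate in a) is attained by an instance with $0<w<\delta$.*

*d) For every $m\ge2$, the quotient $d_H(E,B\cap Z)/w$ is unbounded over the instances with $w=\delta$.*

**Proof.** a) Here $r=1$. For $y\in[-te,z]$ with $z>0$, the componentwise maximum $\max(y,0)$ lies in $[0,z]$ and has distance at most $\sqrt m\,t$ from $y$. Thus $\kappa(\rho)\le\sqrt m$ for all $\rho$, and Theorem 3.3 applies.

b) Let $q$ minimize $\langle e,\cdot\rangle$ on $Y$, so that $q\in Y_N$. For small $t\in(0,\delta)$ take the set $\mathcal F$ from Lemma 2.1 and delete its nonminimal points. This changes neither $\mathcal F+K$ nor the relation $q\in\mathcal F$. Put $LB:=\mathcal F-te\subseteq[\underline z,\omega]$ and $UB:=\operatorname{lub}(\mathcal F)$. Lemma 3.2, applied to $Y$ and to $\mathcal F$ in place of $Y$, gives $Y_N\cup\mathcal F\subseteq E$. Hence we are in the standard setting.

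By (2) no point of $\mathcal F$ lies strictly below a point of $UB$, which implies $w\le t$. The point $q-te$ lies in $E$, and all $y\in P$ satisfy $\langle e,y-(q-te)\rangle\ge mt$. Together with a) this gives

$$\sqrt m\,t\le d_H(E,B\cap Z)\le\sqrt m\,w\le\sqrt m\,t .$$

c) For $0<t<1/3$ let $M=X=[0,t]$, $f(x)=xu^1$, $Z=[-e,e]$, $\delta=1-t$, $\mathcal F=\{tu^1\}$ and $LB=\{-tu^1\}$. The local upper bounds are $e-(1-t)u^1$ and $e-u^j$ for $j\ge2$. Thus $w=2t<\delta$, and $P=\mathbb R^m_+$.

Let $y\in E$. If $|y_1|\le t$, then $y-y_1u^1\in B\cap Z$. Otherwise $y\ge0$ and $y_j=0$ for some $j\ge2$, so that $y\in B\cap Z$. Hence $d_H(E,B\cap Z)\le t=w/2$.

d) For $L\ge1$ let $f\equiv0$, $Z=[-Le,e]$, $\delta=1$, $\mathcal F=\{0\}$ and $LB=\{-Lu^1\}$. The local upper bounds are the points $e-u^j$, so that $w=1=\delta$. The point $-Lu^1\in E$ has distance $L$ from $P$. □

This also improves [7, Cor. 3.5]. Suppose that $f(X)$ lies in the interior of a box $[\underline z',\overline z']$, and put $Z:=[\underline z',\overline z'+\bar\varepsilon e]$ with $\bar\varepsilon>0$. The choice $\widetilde\omega=\omega$ gives $\delta>\bar\varepsilon$. In the standard setting, $w\le\varepsilon\le\bar\varepsilon$ therefore implies $d_H(E,B\cap Z)\le\sqrt m\,\varepsilon$. Both the enlargement of the box and the error bound are one third of those in [7].

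## 4. Growth of the error constant for nonpolyhedral cones

For a nonpolyhedral cone $\kappa$ is unbounded by Theorem 3.5, and it grows at most linearly by Lemma 3.1. We now determine its order of growth for semialgebraic cones. A change of norm alters $\kappa$ only by bounded factors, so all computations in this section use $\|\cdot\|_e$.

### 4.1. Three examples

For symmetric cones of the following kind, lower estimates reduce to a scalar computation.

**Lemma 4.1.** *Let $K$ be invariant under the sign change of the first coordinate, and let $|y_1|\le\|y\|_e$ for all $y$. Let $z\in[e,\rho e]$ and $e_1=z_1=0$. Then $\tau(t):=\max\{s\mid z+te+su^1\in K\}$ satisfies $\kappa(\rho)\ge(\tau(t)-\tau(0))/(2t)$ for all $t>0$.*

**Proof.** Let $t\ge0$ and $y\in[-te,z]$. Adding $y+te$ to the reflection of $z-y$ gives $z+te+2y_1u^1\in K$, and so $y_1\le\tau(t)/2$. Equality holds for $y=\frac12(z-te+\tau(t)u^1)\in[-te,z]$. Hence $\sigma_{u^1}(z,t)=\tau(t)/2$. Since $\|u^1\|_*\le1$, the assertion follows from (4). □

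We begin with the $p$-cones, which include the Lorentz cone. For a fixed feasibility problem over such a cone, optimal Hölderian error bounds are due to Lindstrom, Lourenço and Pong [11]. Here we need estimates which are uniform in $z$.

**Proposition 4.2.** *Let $m\ge3$, $2\le p<\infty$, $K=\{(a,s)\in\mathbb R^{m-1}\times\mathbb R\mid\|a\|_p\le s\}$ and $e=(0,1)$. Then*

$$\tfrac12\Big(\frac\rho{2p}\Big)^{1-1/p}\le\kappa(\rho)\le(4\rho)^{1-1/p}.$$

**Proof.** Let $p'\in(1,2]$ be the exponent conjugate to $p$. We have $\|(a,s)\|_e=\|a\|_p+|s|$. The dual norm of $(b,\alpha)$ is $\max\{\|b\|_{p'},|\alpha|\}$, and $K^*=\{(b,\alpha)\mid\|b\|_{p'}\le\alpha\}$.

*Step 1: The lower estimate.*

With $s:=(\rho+1)/2$, the point $z:=(s-1)u^2+se$ lies in $[e,\rho e]$. In Lemma 4.1 we obtain $\tau(t)=((s+t)^p-(s-1)^p)^{1/p}$. Since $s^p-(s-1)^p\le ps^{p-1}$, it follows that

$$2\kappa(\rho)\ge\tau'(0)=s^{p-1}\big(s^p-(s-1)^p\big)^{1/p-1}\ge(s/p)^{1-1/p}.$$

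*Step 2: The upper estimate.*

Let $z\in[e,\rho e]$ and $\|\phi\|_*\le1$, and let $\psi$ solve $D(\phi,z)$. By (4) and (7) it suffices to show $\alpha^{p'}\le4\rho$ for $\alpha:=\langle\psi,e\rangle$. We may assume $\alpha>1$. With $\chi:=\psi+\phi$ we then have

$$\psi=\alpha(-b^1,1),\qquad\chi=\alpha'(-b^2,1),\qquad\alpha'>0,\quad\|b^i\|_{p'}\le1,$$

and

$$\alpha\|b^1-b^2\|_{p'}\le\|\alpha b^1-\alpha'b^2\|_{p'}+|\alpha-\alpha'|\le2. \tag{11}$$

Lemma 3.4 gives $y^1,y^2\in K$ with $y^1+y^2=z$ and $\langle\psi,y^1\rangle=\langle\chi,y^2\rangle=0$. Both points are nonzero, because $\psi$ and $\chi$ are positive at $z$. Write $y^i=s_i(a^i,1)$ with $0<s_i\le\rho$ and $\|a^i\|_p\le1$. Then $\langle b^i,a^i\rangle=1$, and equality in Hölder's inequality yields $a^i_j=\operatorname{sgn}(b^i_j)|b^i_j|^{p'-1}$. Consequently

$$|a^1_j-a^2_j|\le2^{2-p'}|b^1_j-b^2_j|^{p'-1}.$$

From $z\ge e$ we get $\alpha\le\langle\psi,z\rangle=\alpha s_2(1-\langle b^1,a^2\rangle)$. Using $\langle b^2,a^1\rangle\le1$ and (11), we conclude that

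$$\frac1\rho\le1-\langle b^1,a^2\rangle\le\langle b^1-b^2,a^1-a^2\rangle\le2^{2-p'}\|b^1-b^2\|_{p'}^{p'}\le\frac4{\alpha^{p'}}.\qquad\square$$

For the Löwner order the estimates do not depend on the size of the matrices.

**Proposition 4.3.** *Let $K$ be the positive semidefinite cone in the space of real symmetric $N\times N$ matrices, $N\ge2$, and let $e=I$. Then*

$$\tfrac14\sqrt\rho\le\kappa(\rho)\le\tfrac12(1+\sqrt\rho).$$

**Proof.** Here $\|\cdot\|_e$ is the spectral norm. For $z\in[e,\rho e]$ and $t\ge0$ put $G_t:=(z+tI)^{1/2}$. The interval $[-te,z]$ consists of the matrices $y_t(S):=\frac12(z-tI+G_tSG_t)$ with symmetric $S$ of norm at most one. We have

$$\|G_tSG_t-G_0SG_0\|\le(\|G_t\|+\|G_0\|)\|G_t-G_0\|\le(\sqrt{\rho+t}+\sqrt\rho)(\sqrt{1+t}-1)\le t\sqrt\rho .$$

Thus $\|y_t(S)-y_0(S)\|\le\frac t2(1+\sqrt\rho)$, which is the upper estimate.

For $z=\operatorname{diag}(\rho,1,\dots,1)$, the largest $(1,2)$-entry of a matrix in $[-te,z]$ is $\frac12\sqrt{(\rho+t)(1+t)}$. This entry is a linear functional of dual norm one. By (4), $\kappa(\rho)$ is at least the derivative of this expression at $t=0$, which is $(\rho+1)/(4\sqrt\rho)$. □

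The linear growth permitted by Lemma 3.1 occurs already in dimension four.

**Proposition 4.4.** *Let $K$ consist of the pairs $(s,A)$ of a real number and a symmetric $2\times2$ matrix for which $A-\operatorname{diag}(|s|,0)$ is positive semidefinite, and let $e=(0,I)$. Then $\rho/8\le\kappa(\rho)\le(1+\rho)/2$.*

**Proof.** The cone is closed, convex and pointed, contains $e$ in its interior, and is invariant under $s\mapsto-s$. If $\|(s,A)\|_e\le t$, both matrices $tI\pm A-\operatorname{diag}(|s|,0)$ are positive semidefinite. Adding them gives $|s|\le t$, so that Lemma 4.1 applies.

Let $A$ have the eigenvalues $1$ and $\rho$, with orthonormal eigenvectors whose squared first entries are $1/(1+\rho)$ and $\rho/(1+\rho)$, respectively. For $z=(0,A)\in[e,\rho e]$ we find

$$\tau(t)=\frac1{\big((A+tI)^{-1}\big)_{11}}=(1+\rho)\Big(\frac1{1+t}+\frac\rho{\rho+t}\Big)^{-1}.$$

Hence $2\kappa(\rho)\ge\tau'(0)=(1+\rho)(1+1/\rho)/4\ge\rho/4$. The upper estimate is Lemma 3.1. □

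### 4.2. The growth exponents of semialgebraic cones

We use three standard facts from real algebraic geometry [2,3].

(i) Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic.

(ii) Every semialgebraic set is a finite union of points and of smooth submanifolds of positive dimension.

(iii) For every semialgebraic function $\theta:[1,\infty)\to(0,\infty)$ there is a rational $\beta$ such that $\theta(\rho)/\rho^\beta$ has a finite positive limit as $\rho\to\infty$.

**Theorem 4.5.** *Let $K$ be semialgebraic. For every $e\in\operatorname{int}(K)$ and every norm there are a rational number $\beta$ and constants $c_1,c_2>0$ with*

$$c_1\rho^\beta\le\kappa(\rho)\le c_2\rho^\beta\qquad\text{for all }\rho\ge1. \tag{12}$$

*If $K$ is polyhedral, then $\beta=0$. Otherwise $\frac12\le\beta\le1$. Every rational number in $[\frac12,1]$ is the exponent of a semialgebraic cone of dimension at most four.*

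**Proof.** We may use the norm $\|\cdot\|_e$.

*Step 1: Existence of $\beta$.*

By (i) the function $\kappa$ is semialgebraic. It is positive, finite and nondecreasing, so that (iii) yields (12). Lemma 3.1 gives $0\le\beta\le1$, and Theorem 3.5 gives $\beta=0$ for polyhedral cones. In Steps 2 and 3 let $K$ be nonpolyhedral.

*Step 2: Some $z\in[0,e]$ and $c>0$ satisfy $\operatorname{ex}([-te,z],[0,z])\ge c\sqrt t$ for all small $t>0$.*

Intersect $K$ with a hyperplane $H\not\ni0$ to obtain a compact base, scaled so that it lies in $[0,e/2]$. Its extreme points form an infinite semialgebraic set. By (ii) this set contains a smooth curve $\gamma:(-1,1)\to H$ with $\gamma'(0)\ne0$. Put $z:=2\gamma(0)$. As $z$ spans an extreme ray of $K$, we have $[0,z]\subseteq\mathbb Rz$.

By Taylor's theorem, some $L>0$ satisfies $\|\gamma(s)+\gamma(-s)-z\|_e\le Ls^2$ for all small $s>0$. For $y:=z-\gamma(s)$ this yields

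$$-Ls^2e\le\gamma(-s)-Ls^2e\le y\le z .$$

The vector $\gamma'(0)$ is parallel to $H$, whereas $z$ is not. Hence $\gamma'(0)\notin\mathbb Rz$, and some $c'>0$ satisfies

$$\operatorname{dist}(y,[0,z])\ge\operatorname{dist}(\gamma(s),\mathbb Rz)\ge c's$$

for all small $s>0$. The substitution $t=Ls^2$ proves the assertion of Step 2.

*Step 3: $\beta\ge\frac12$.*

We may assume $\beta<1$. With $z$ from Step 2 put $A_s:=[-se,z]$. For $0<s\le1$ we have $z+se\in[se,2e]$. A translation by $se$, followed by (3) and (12), gives

$$\operatorname{ex}(A_{2s},A_s)=h(z+se,s)\le s\,\kappa(2/s)\le2c_2s^{1-\beta}.$$

The compact sets $A_s$ decrease to $A_0$ as $s\searrow0$, so that $\operatorname{ex}(A_s,A_0)\to0$. The triangle inequality for the excess now yields

$$\operatorname{ex}(A_t,A_0)\le2c_2\sum_{k=1}^\infty(2^{-k}t)^{1-\beta}=O(t^{1-\beta})\qquad(t\searrow0).$$

Comparison with Step 2 shows $1-\beta\le\frac12$.

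*Step 4: All exponents occur.*

For rational $\beta\in[\frac12,1)$ the number $p:=1/(1-\beta)\ge2$ is rational. The cone from Proposition 4.2 with $m=3$ is then semialgebraic and has exponent $\beta$. The semialgebraic cone from Proposition 4.4 has exponent one. □

## 5. Final remarks

Under Assumptions 1 and 2 and below the threshold $\delta$, the width of an enclosure and its Hausdorff distance from $B\cap Z$ bound each other up to constant factors. For the natural ordering, the optimal factors are $1/2$ and $\sqrt m$. An upper factor which is independent of the container exists exactly for polyhedral cones. Among the other semialgebraic cones, the Lorentz and the positive semidefinite cones have the slowest possible growth of $\kappa$.

These results suggest how to choose the container for a nonpolyhedral cone. If $Y\subseteq[a-\Delta e,a]$ and $LB\subseteq a-K$ with $\Delta>0$, then $\overline z:=a+\Delta e$ allows $\delta=\Delta$ and $\rho=2$. For $w<\Delta$ the error in the order unit norm is then at most $3w/2$, whatever the cone. A tighter container gives a smaller limit set $B\cap Z$, and $\kappa$ measures the worst-case loss of accuracy which comes with it.

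Two questions remain open. For nonpolyhedral cones which are not semialgebraic, we have shown in general only that $\kappa$ is unbounded and grows at most linearly. Moreover, Lemma 2.1 establishes the existence of finite bounding sets for every cone, but it does not provide an efficient method for computing them.

## References

[1] A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001

[2] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998

[3] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Mathematical Journal 84 (1996), 497-540

[4] G. Eichfelder, D. Hoff, *Properties of enclosures in multiobjective optimization*, Optimization Online, 2025

[5] G. Eichfelder, D. Hoff, *Enclosures and local lower and upper bound sets in multiobjective optimization*, arXiv:2612.37315, 2026

[6] G. Eichfelder, P. Kirst, L. Meng, O. Stein, *A general branch-and-bound framework for continuous global multiobjective optimization*, Journal of Global Optimization 80 (2021), 195-227

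[7] G. Eichfelder, O. Stein, *Limit sets in global multiobjective optimization*, Optimization Online, Preprint 2021-04-8353, version of December 21, 2021

[8] G. Eichfelder, F. Ulus, *Local upper bounds based on polyhedral ordering cones*, EURO Journal on Computational Optimization 14 (2026), 100124

[9] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards 49 (1952), 263-265

[10] K. Klamroth, R. Lacour, D. Vanderpooten, *On the representation of the search region in multi-objective optimization*, European Journal of Operational Research 245 (2015), 767-778

[11] S.B. Lindstrom, B.F. Lourenço, T.K. Pong, *Optimal error bounds in the absence of constraint qualifications with applications to the p-cones and beyond*, arXiv:2109.11729, 2021

[12] J. Peña, D. Rodríguez, *Polytope conditioning and linear convergence of the Frank-Wolfe algorithm*, Mathematics of Operations Research 44 (2019), 1-18

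[13] J. Peña, J.C. Vera, L.F. Zuluaga, *New characterizations of Hoffman constants for systems of linear constraints*, Mathematical Programming 187 (2021), 79-109

[14] S.M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM Journal on Control 13 (1975), 271-273

[15] D.W. Walkup, R.J.-B. Wets, *A Lipschitzian characterization of convex polyhedra*, Proceedings of the American Mathematical Society 23 (1969), 167-173

[16] L. Warnow, *A common quality theory for approximations of the nondominated set in multi-objective optimization*, arXiv:2612.38840, 2026
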